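# The Minimax Cost of Policy Gradients in Contact-Rich Differentiable Simulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order policy gradients pay for the dimension of the action noise, while first-order gradients from a differentiable simulator pay for the stiffness of contact. This paper determines how much of that trade-off is unavoidable. Consider a bounded return with $d$-dimensional Gaussian noise, stiffness $L$, and mean gradient norm at most $\Gamma$. Outside a low-dimensional corner of the parameter range, the minimax number of rollouts needed to estimate its policy gradient to accuracy $\varepsilon$ is
$$\varepsilon^{-2}\min\{d,\ \Gamma L,\ \Gamma\sqrt d,\ \Gamma^2/\varepsilon\},$$
up to a power of $\log(L/\varepsilon)$. The first two terms come from the classical estimators. The last two are attained by the Adaptive Branching Gradient (ABG), a black-box estimator that needs no contact geometry. In particular, the cost can be made independent of dimension and polylogarithmic in stiffness simultaneously. We prove that no zeroth-order method, and no rule for combining a fixed batch of rollouts, can do this. The upper bounds extend to feedback policies and give a dimension-free convergence guarantee for policy optimization through stiff contact.

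## 1. Introduction

Likelihood-ratio policy gradients (Williams, 1992) use only sampled returns. They tolerate impacts and friction, but their variance grows with the number of action coordinates. Differentiable simulators also supply the derivative of each return, and for smooth dynamics the average of these derivatives has a dimension-free error.

Contact puts this advantage in doubt. A stiff contact model concentrates the derivative on a thin set of trajectories, which a batch of rollouts usually misses. Suh et al. (2022) called the resulting error *empirical bias* and asked whether differentiable simulators give better policy gradients at all. Georgiev et al. (2024) related the error to powers of the largest dynamics Jacobian and proposed adapting the rollout horizon to avoid stiff contact. Other methods mix the two gradient types or smooth the contact locally. To our knowledge, no black-box method has a guarantee that avoids polynomial dependence on both dimension and stiffness, and it was not known whether such a guarantee is possible.

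We show that it is possible, and we find the optimal cost up to logarithms. The governing quantity is the *first* moment $\Gamma$ of the gradient norm. For a soft approximation of a jump, this moment stays bounded as the approximation sharpens, although the variance diverges. A first-moment bound is too weak for mean estimation from independent samples. Here it suffices, because the samples are derivatives of a bounded function, and the values of that function show where the large derivatives lie.

Our estimator, ABG, uses this information to branch rollouts at successively finer scales. We prove a matching lower bound against all adaptive algorithms. Together, the results answer the question of Suh et al. in the minimax sense: up to logarithms, simulator derivatives help exactly when $\Gamma\ll\sqrt d$.

## 2. Preliminaries

Consider a system with a fixed initial state and actions in $\mathbb R^m$:
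$$s_{h+1}=f(s_h,a_h),\qquad a_h=\mu_\theta(s_h)+\sigma z_h,$$
where the $z_h$ are independent standard Gaussian vectors. Rewards lie in $[0,1]$. The normalized return and the objective are
$$R(\theta,z)=\frac1H\sum_{h=1}^H r(s_h,a_h),\qquad J(\theta)=\mathbb E\,R(\theta,z).$$

We begin with open-loop policies $a_h=\theta_h+\sigma z_h$ and treat feedback in Section 4.2. Fix $\theta$, and write $F(x)=R(\theta,x)$ and $d=mH$. With $X\sim\mathcal N(0,I_d)$, the vector $\sigma\nabla J(\theta)$ equals
$$g(F):=\mathbb E\,\nabla F(X)=\mathbb E[XF(X)].$$

**Definition 2.1.** A differentiable $F:\mathbb R^d\to[0,1]$ has *stiffness at most $L$* if $\|\nabla F\|\le L$ and $\nabla F$ is $L^2$-Lipschitz. Its *mean sensitivity* is $\Gamma(F)=\mathbb E\|\nabla F(X)\|$. For $1\le\Gamma\le L$, let $\mathcal F(d,\Gamma,L)$ be the class of such functions with $\Gamma(F)\le\Gamma$.

**Definition 2.2.** A *query*, or rollout, at a chosen point $x$ returns $F(x)$ and $\nabla F(x)$ exactly. A randomized algorithm is *$\varepsilon$-accurate* if its output satisfies $\mathbb E\|\hat g-g(F)\|^2\le\varepsilon^2$ for every $F\in\mathcal F(d,\Gamma,L)$. Let $N(d,\Gamma,L,\varepsilon)$ be the smallest query budget of such an algorithm. Queries may depend on earlier answers.

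Norms are Euclidean or operator norms. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.1 Zeroth-order estimates

The zeroth-order batch gradient (ZOBG) averages independent copies of $XF(X)$. These have second moment at most $d$, so $\lceil d/\varepsilon^2\rceil$ queries suffice.

### 2.2 First-order estimates

The first-order batch gradient (FOBG) averages independent copies of $\nabla F(X)$. These have second moment at most $\Gamma L$, so $\lceil\Gamma L/\varepsilon^2\rceil$ queries suffice.

## 3. The cost of a gradient through contact

Fix a smooth nondecreasing function $\psi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The usual soft Heaviside model of contact is $F(x)=\psi(\langle e,x\rangle/\nu)$, where $e$ is a unit vector and $\nu$ is small. Its stiffness and its FOBG variance are both of order $1/\nu$. However, $\Gamma(F)\le(2\pi)^{-1/2}$ for every $\nu$. Mean sensitivity measures the total size of the transitions, and stiffness measures their sharpness.

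Our main result separates the two effects.

**Theorem 3.1.** *Let $d\ge1$, $1\le\Gamma\le L$ and $0<\varepsilon\le1/2$. Put*
$$Q=\varepsilon^{-2}\min\{d,\ \Gamma L,\ \Gamma\sqrt d,\ \Gamma^2/\varepsilon\}.$$
*Then*
$$N(d,\Gamma,L,\varepsilon)\le C\,Q\log^7(L/\varepsilon).$$
*If also $\varepsilon\le c$ and $\min\{d,L^2\}\ge C\log(1/\varepsilon)$, then*
$$N(d,\Gamma,L,\varepsilon)\ge c\,Q.$$

The two bounds are proved in Appendices C and D. Define the *effective stiffness*
$$\bar L=\min\{L,\sqrt d,\Gamma/\varepsilon\}.$$
Table 1 lists the four regimes.

| Regime | Optimal cost, up to logarithms | Attained by |
|---|---|---|
| $\Gamma\ge\sqrt d$ | $d/\varepsilon^2$ | ZOBG |
| $\Gamma<\sqrt d$ and $\bar L=L$ | $\Gamma L/\varepsilon^2$ | FOBG |
| $\Gamma<\sqrt d$ and $\bar L=\sqrt d$ | $\Gamma\sqrt d/\varepsilon^2$ | ABG with correction |
| $\Gamma<\sqrt d$ and $\bar L=\Gamma/\varepsilon$ | $\Gamma^2/\varepsilon^3$ | ABG without correction |

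**Table 1.** The regimes of Theorem 3.1.

Two conclusions follow. First, the cost of stiffness saturates: beyond $\min\{\sqrt d,\Gamma/\varepsilon\}$, it grows only polylogarithmically. Second, large mean sensitivity is a real obstruction. Once $\Gamma$ reaches $\sqrt d$, as it may in a chaotic system, no algorithm improves on ZOBG in the worst case.

## 4. Adaptive Branching Gradient (ABG)

### 4.1 Estimating the gradient of a single return

We define an estimator on a very large tree of correlated rollouts, and then evaluate it while visiting few of them.

The inputs are a stiffness bound $L\ge1$, a scale $t\in(0,1]$, a tolerance $\delta\in(0,1]$, and a correction switch $\alpha\in\{0,1\}$. Set
$$K=\left\lceil\log_2\frac{2L^4}{t\delta^2}\right\rceil,\qquad \tau_k=t2^{-k},\qquad \kappa=1+\frac1K,\qquad \eta=\frac1{2K+2},\qquad P=100K^2.$$

**The tree.** Nodes are binary strings $v$ of length $|v|\le K$. The root $\varnothing$ holds $X_\varnothing=X$. The children of a node at depth $k$ hold
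$$X_{vi}=X_v\cos\tau_{k+1}+Z_{vi}\sin\tau_{k+1},\qquad i\in\{0,1\},$$
where the $Z_{vi}$ are independent standard Gaussian vectors. Thus every $X_v$ is standard Gaussian.

**The leaves.** Draw one independent level $\lambda$, uniform on $[0,1]$. Let $\operatorname{clip}$ denote projection onto $[0,1]$, and define
$$b(x)=\mathbf 1\{F(x)>\lambda\},\qquad w(x)=\tau_K(1+\|\nabla F(x)\|),\qquad u(x)=\operatorname{clip}\frac{F(x)-\lambda}{w(x)}.$$
A leaf $v$ has value and derivative
$$Y_v=u(X_v),\qquad D_v=\mathbf 1\{0<Y_v<1\}\frac{\nabla F(X_v)}{w(X_v)}.\tag{1}$$

**The backward pass.** Let $\phi(y)=\operatorname{clip}(\frac12+\kappa(y-\frac12))$. This map is $0$ on $[0,\eta]$ and $1$ on $[1-\eta,1]$. At a node of depth $k<K$, put $S_v=(Y_{v0}+Y_{v1})/2$ and
$$Y_v=\phi(S_v),\qquad D_v=\kappa\,\mathbf 1\{\eta<S_v<1-\eta\}\cos(\tau_{k+1})\,\frac{D_{v0}+D_{v1}}2.\tag{2}$$

The flat ends of $\phi$ make the tree cheap to evaluate. If almost all leaves below $v$ have the same Boolean value, then $D_v$ is exactly zero, even if the remaining leaves have enormous derivatives. A few random probes can detect this situation. At the same time, $\kappa^K\le3$, so repeated use of $\phi$ amplifies errors by only a constant.

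**Algorithm 1: Adaptive Branching Gradient**

To compute $\mathrm{Eval}(v)$:

1. Query $X_v$. If $v$ is a leaf, return the pair in (1).
2. Draw $P$ independent uniform leaves below $v$, called its *probes*, and query them.
3. If every probe $\ell$ has $u(X_\ell)=b(X_v)$, return $(b(X_v),0)$.
4. Otherwise call $\mathrm{Eval}(v0)$ and $\mathrm{Eval}(v1)$, and combine their outputs by (2).

With $(\hat Y,\hat D)=\mathrm{Eval}(\varnothing)$, output
$$G=\hat D+\alpha\,(b(X)-\hat Y)\,X.$$

Each $Z_v$ is sampled when first needed and then stored, so a query requires at most $K$ new Gaussian vectors.

**Theorem 4.1.** *Let $F$ have stiffness at most $L$, and write $\Gamma_+=1+\Gamma(F)$. Suppose that $\alpha=0$, or that $\alpha=1$ and $t=d^{-1/2}$. Then*
$$\begin{aligned}
\|\mathbb EG-g(F)\|&\le4\delta+6(1-\alpha)\sqrt K\,t\,\Gamma_+,\\
\mathbb E\|G\|^2&\le CK\Gamma_+/t,\\
\mathbb E[\text{number of queries}]&\le C(K^2+K^5t\,\Gamma_+).
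\end{aligned}$$

The proof is in Appendix B. Up to logarithms, ABG has the variance that FOBG would have at stiffness $1/t$, although it only runs the original simulator. The choices $t=d^{-1/2}$ and $t\approx\varepsilon/\Gamma$ give the two new rates.

### 4.2 Scaling to feedback policies

In this subsection a rollout returns the visited states, the return $R$, and $\nabla_zR$.

**Assumption 4.2.** The maps $f$, $r$ and $(\theta,s)\mapsto\mu_\theta(s)$ are twice continuously differentiable, with first and second derivatives bounded by some $B\ge2$. Moreover, $0<\sigma\le1$, $\|\partial_\theta\mu\|\le B_\pi$ and $\|\partial_\theta^2\mu\|\le B_\pi^2$.

The constant $B$ includes the contact stiffness. Write $B_J=HB_\pi/\sigma$, and let $\Gamma\ge1$ satisfy
$$\frac1H\sum_{h=1}^H\mathbb E\|\nabla_{z_h}R(\theta,z)\|\le\Gamma.\tag{3}$$

**Theorem 4.3.** *Under Assumption 4.2, let $0<\varepsilon\le1/2$ and $\Lambda=H\log B+\log(1/\varepsilon)$.*

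*(a) If (3) holds at $\theta$, then $\nabla J(\theta)$ can be estimated with root mean square error at most $B_J\varepsilon$ using*
$$C\Lambda^6\varepsilon^{-2}\min\{m,\ \Gamma\sqrt m,\ \Gamma^2/\varepsilon\}$$
*rollouts in expectation.*

*(b) If (3) holds at every $\theta$, then stochastic gradient ascent finds $\hat\theta$ with $\mathbb E\|\nabla J(\hat\theta)\|^2\le B_J^2\varepsilon^2$ using $C\Lambda^6\Gamma^2\varepsilon^{-5}$ rollouts in expectation.*

Part (b) involves none of the state, action or parameter dimensions. Condition (3) can be checked one step at a time. Write $\Phi(s,z)=f(s,\mu_\theta(s)+\sigma z)$ for the closed-loop dynamics, and let $Z\sim\mathcal N(0,I_m)$.

**Lemma 4.4.** *Suppose $(s,z)\mapsto r(s,\mu_\theta(s)+\sigma z)$ is $B_r$-Lipschitz and, for every $s$,*
$$\mathbb E\|\partial_s\Phi(s,Z)\|\le\beta,\qquad \mathbb E\|\partial_z\Phi(s,Z)\|\le\beta_0.$$
*Then the left side of (3) is at most $B_r(1+\beta_0\max\{1,\beta\}^H)$.*

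Both results are proved in Appendix E. As an example, take
$$\Phi(s,z)=\Phi_0(s,z)+\sum_j c_j\,\psi(p_j(s,z)/\nu),$$
with impulse vectors $c_j$ and smooth $1$-Lipschitz penetration depths $p_j$. Suppose that, for every $s$, each $p_j(s,Z)$ has density at most $\rho$. Then $\mathbb E[\psi'(p_j/\nu)/\nu]\le\rho$, so we may take
$$\beta=\sup\|\partial_s\Phi_0\|+\rho\sum_j\|c_j\|,$$
and similarly for $\beta_0$. Neither constant depends on $\nu$.

The error bound of Georgiev et al. (2024) contains the $(H-1)$st power of the largest Jacobian norm, which here is of order $\nu^{-(H-1)}$. In Theorem 4.3, the largest norm appears only inside a logarithm, and only the mean norm $\beta$ compounds over time. If $\beta\le1+C/H$, the cost is polynomial in $H$ and $\log(1/\nu)$.

## 5. Comparison with baselines

ABG uses derivatives, chooses its rollouts adaptively, and has a cost that grows with $\log L$. Each of these features is necessary. Call an algorithm *nonadaptive* if it chooses all its query points, possibly at random, before seeing any answer.

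**Theorem 5.1.** *Let $\varepsilon\le c$, $\min\{d,\Gamma\}\ge C\log(1/\varepsilon)$ and $L\ge\Gamma$. An $\varepsilon$-accurate algorithm on $\mathcal F(d,\Gamma,L)$ needs a budget of at least*

*(a) $c\,d/\varepsilon^2$ queries if it uses only function values;*

*(b) $c\min\{d,L\}/\varepsilon^2$ queries if it is nonadaptive;*

*(c) $c\min\{d,\log L\}/\varepsilon^2$ queries in all cases.*

The proof is in Appendix F.

**Batch methods.** Part (b) allows arbitrary processing of a batch of returns and gradients. It covers clipping, discarding stiff samples, mixing ZOBG with FOBG, and switching between them by a statistical test.

**Size of the gap.** Fix $\varepsilon$ and $\Gamma$ as in the theorem, and let $L=d$ grow. Every zeroth-order or nonadaptive method needs $\Omega(d)$ rollouts, while ABG needs $O(\log^7d)$.

**Scope.** All hard instances can be realized with $H=1$ and $r(s,a)=F(a)$, so they offer no intermediate states to exploit. The lower bounds do not apply to methods that inspect the simulator's internal contact geometry.

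## 6. Related work

The closest theoretical work is that of Suh et al. (2022), who bound the variance of ZOBG and show how stiffness inflates that of FOBG. Parmas et al. (2018) and Metz et al. (2021) study the corresponding effect of chaos. Proposed remedies include mixtures and switching rules (Parmas et al., 2018; Suh et al., 2022; Onoda et al., 2026) and short or adaptive horizons with a learned critic (Xu et al., 2022; Georgiev et al., 2024). Aditya et al. (2026) branch a bundle of rollouts at a tuned scale when stiff contact is detected, and demonstrate reduced variance experimentally. These works study particular estimators, whereas Theorem 3.1 concerns all of them.

When the discontinuities are described explicitly, their contribution to the gradient can be integrated or sampled directly (Gong and Ho, 1987; Lee et al., 2018; Li et al., 2018). ABG needs no such description. Oracle lower bounds are known for related problems, including gradient estimation from noisy values (Alabdulkareem and Honorio, 2020) and finding nonsmooth stationary points from exact gradients (Kornowski, 2026).

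Several ingredients of our proofs come from earlier work. The Gaussian rotation inequality is due to Maurey and Pisier (see Pisier, 1986). Smoothing followed by thresholding is used in surface area testing (Kothari et al., 2014; Neeman, 2014). Giles and Haji-Ali (2024) branch paths at geometric scales for discontinuous payoffs. Adding a likelihood-ratio residual to the gradient of a surrogate is a known control variate (Tucker et al., 2017; see Beker et al., 2026, for contact). The random cells of Appendix D are inspired by the polytopes of Nazarov (2003). Our contributions are the recursion that permits exact pruning, its analysis under a first-moment bound, and the matching lower bounds.

## 7. Conclusion

The worst-case cost of a policy gradient is governed by mean sensitivity. Stiffness has a polynomial cost for estimators that process a fixed batch, but past an explicit threshold it has only a polylogarithmic cost for adaptive ones.

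Some limitations remain. The logarithmic powers and constants are not optimized, $\log L$ can be proportional to the horizon, and we report no experiments. The analysis requires a Lipschitz gradient. We do not claim that the horizon dependence or the optimization rate in Theorem 4.3 is optimal.

## A. Gaussian estimates

We use Gaussian integration by parts: $\mathbb E\nabla y(X)=\mathbb E[Xy(X)]$ for every Lipschitz function $y$.

**Lemma A.1.** *Let $X,Z$ be independent standard Gaussian vectors in $\mathbb R^d$. Let $W$ be a real random variable with $|W|\le1$, possibly dependent on $X$. Let $0<t\le1$ and $\tau\ge0$.*

1. *$\mathbb E|F(X)-F(X\cos\tau+Z\sin\tau)|\le\tau\,\Gamma(F)$.*
2. *$\|\mathbb E[XW]\|\le(\mathbb EW^2)^{1/2}$. In particular, $\|g(F)\|\le1$.*
3. *$\|\mathbb E[XW]\|\le\sqrt{2\log(1/t)}\,\mathbb E|W|+t$.*
4. *$\mathbb E\|XW\|^2\le(2d+4\log(1/t))\,\mathbb E|W|+4t$.*

*Proof.* For part 1, the path $X_s=X\cos s+Z\sin s$ has a standard Gaussian velocity independent of $X_s$. Hence $\mathbb E|\frac{d}{ds}F(X_s)|\le\Gamma(F)$, and we integrate over $s$.

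Part 2 is Cauchy–Schwarz applied to $\langle e,X\rangle W$ for unit vectors $e$.

For part 3, take $T=\sqrt{2\log(1/t)}$. Then $|\langle e,X\rangle W|\le T|W|+(|\langle e,X\rangle|-T)_+$, and the last term has mean at most $e^{-T^2/2}=t$.

For part 4, take $T=2d+4\log(1/t)$. Then $\|XW\|^2\le T|W|+(\|X\|^2-T)_+$. The last term has mean at most $4\mathbb Ee^{(\|X\|^2-T)/4}=4\cdot2^{d/2}e^{-T/4}\le4t$. ∎

## B. Proof of Theorem 4.1

Throughout, $(Y_v,D_v)$ denotes the result of (1) and (2) on the full tree. The choice of $K$ gives
$$1/t\le2^K,\qquad 2^{-K}\le\delta^2/2,\qquad \tau_KL^4\le\delta^2\le1.$$

**Step 1: disagreement is rare.** For $|v|=k$, let $q_v$ be the fraction of leaves $\ell$ below $v$ with $u(X_\ell)\ne b(X_v)$. We claim that
$$\mathbb Eq_v\le\tau_k\Gamma_+.\tag{4}$$

We have $u(x)\ne b(x)$ exactly when $0<F(x)-\lambda<w(x)$. For fixed $x$, this has probability at most $w(x)$. At a leaf, its probability is therefore at most $\mathbb Ew(X)=\tau_K\Gamma_+$.

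Also, $\Pr_\lambda(b(x)\ne b(x'))=|F(x)-F(x')|$. By Lemma A.1(1), $b$ changes along a given edge into depth $j$ with probability at most $\tau_j\Gamma(F)$. A union bound along the path from $v$ to $\ell$ proves (4), since $\tau_K+\sum_{j=k+1}^K\tau_j=\tau_k$.

The map $\phi$ is $\kappa$-Lipschitz and fixes $0$ and $1$. Induction up the subtree of an internal node $v$, comparing all values with the fixed number $b(X_v)$, gives
$$|S_v-b(X_v)|\le3q_v,\qquad |Y_v-b(X_v)|\le3q_v.\tag{5}$$
In particular,
$$q_v\le\eta/3\quad\Longrightarrow\quad(Y_v,D_v)=(b(X_v),0).\tag{6}$$

**Step 2: the number of queries.** For the analysis, draw the probes of every internal node in advance. The algorithm expands $v$ only if one of its probes disagrees with $b(X_v)$. By (4), this has probability at most $P\tau_k\Gamma_+$ at depth $k$. The expected number of expanded nodes is thus at most
$$\sum_{k<K}2^kP\tau_k\Gamma_+=KPt\,\Gamma_+.$$
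There is one initial call and two calls per expanded node. Each call makes at most $P+1$ queries. This proves the cost bound.

**Step 3: pruning is almost always exact.** Condition on $\lambda$ and all $X_v$. By (6), the algorithm returns $(Y_\varnothing,D_\varnothing)$ unless some node with $q_v>\eta/3$ has no disagreeing probe. Since $\eta/3\ge1/(12K)$, that event has conditional probability at most
$$2^Ke^{-P/(12K)}\le2^{-11K}.$$

Both $\|\hat D\|$ and $\|D_\varnothing\|$ are at most $3/\tau_K$. If $\alpha=1$, then $d=t^{-2}\le\tau_K^{-2}$. Put $W=b(X)-Y_\varnothing$. Using $\tau_K^{-1}\le4^K$, we obtain
$$\mathbb E\|G-D_\varnothing-\alpha WX\|^2\le2^{-11K}(72\tau_K^{-2}+2\alpha d)\le74\cdot2^{-7K}\le\delta^2.\tag{7}$$

**Step 4: comparison with the exact derivative.** Fix $\lambda$ and the Gaussian innovations strictly below $v$. Then $Y_v$ is a Lipschitz function of $X_v$. Let $D_v^*$ be its gradient. It exists almost surely, because $X_v$ is Gaussian and independent of the fixed variables.

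The vectors $D_v^*$ satisfy recursion (2) almost surely. The corners of $\phi$ cause no difficulty, since the gradient of a Lipschitz function vanishes almost everywhere on each level set. At a leaf, $D_v^*=\nabla u(X_v)$, where almost everywhere
$$\nabla u=\mathbf 1\{0<u<1\}\frac{\nabla F-u\nabla w}{w},\qquad \|\nabla w\|\le\tau_KL^2\le1.$$
Thus $\|\nabla u\|\le\mathbf 1\{0<u<1\}/\tau_K$. Since $\Pr_\lambda(0<u(x)<1)\le w(x)$, every leaf satisfies
$$\mathbb E\|D_v^*\|\le\Gamma_+,\qquad \mathbb E\|D_v^*\|^2\le\frac{\Gamma_+}{\tau_K},\qquad \mathbb E\|D_v^*-D_v\|^2\le\mathbb E\frac{\tau_K^2L^4}{w(X)}\le\delta^2.$$

At any node, both $D_v$ and $D_v^*$ are averages of their leaf vectors with the same random coefficients, which lie in $[0,3]$. Hence, for all $v$,
$$\mathbb E\|D_v^*\|\le3\Gamma_+,\qquad \mathbb E\|D_v^*-D_v\|^2\le9\delta^2.\tag{8}$$
With $G^*=D_\varnothing^*+\alpha WX$, (7) and (8) give
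$$(\mathbb E\|G-G^*\|^2)^{1/2}\le4\delta.\tag{9}$$

**Step 5: the bias.** Integration by parts gives $\mathbb ED_\varnothing^*=\mathbb E[XY_\varnothing]$. Averaging over $\lambda$ gives $g(F)=\mathbb E[Xb(X)]$. Therefore
$$\mathbb EG^*=g(F)-(1-\alpha)\mathbb E[XW].$$
By (4) and (5), $\mathbb E|W|\le3t\Gamma_+$. Lemma A.1(3) yields
$$\|\mathbb E[XW]\|\le3\sqrt{2K}\,t\Gamma_++t\le6\sqrt K\,t\Gamma_+.$$
Together with (9), this proves the bias bound.

**Step 6: the second moment.** Let $V_k=\mathbb E\|D_v^*\|^2$ for $|v|=k$. For $k<K$, the vectors $U_i=\cos(\tau_{k+1})D_{vi}^*$ are independent and identically distributed given $(\lambda,X_v)$. Integration by parts in $Z_{v0}$ expresses their conditional mean as
$$\bar U=\cot(\tau_{k+1})\,\mathbb E\big[Z_{v0}(Y_{v0}-\tfrac12)\mid\lambda,X_v\big].$$
Lemma A.1(2) gives $\|\bar U\|\le1/(2\tau_{k+1})=1/\tau_k$. By (8), $\mathbb E\|\bar U\|\le3\Gamma_+$. Hence $\mathbb E\|\bar U\|^2\le3\Gamma_+/\tau_k$.

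Dropping the indicator in (2), we get
$$V_k\le\kappa^2\,\mathbb E\left\|\frac{U_0+U_1}2\right\|^2\le\frac{\kappa^2}2\left(V_{k+1}+\frac{3\Gamma_+}{\tau_k}\right).$$
Equivalently, $\tau_kV_k\le\kappa^2(\tau_{k+1}V_{k+1}+\frac32\Gamma_+)$. Since $\tau_KV_K\le\Gamma_+$ and $\kappa^{2K}\le9$, it follows that $V_0\le23K\Gamma_+/t$.

When $\alpha=1$, Lemma A.1(4) also gives $\mathbb E\|WX\|^2\le C\Gamma_+\sqrt d=C\Gamma_+/t$. These bounds and (9) complete the proof. ∎

## C. Proof of the upper bound in Theorem 3.1

We allow $F$ to be random, for later use with feedback policies.

**Lemma C.1.** *Let $F$ be a random function of stiffness at most $L$ with $\mathbb E\Gamma(F)\le\Gamma$, where $1\le\Gamma\le L$. Let $\varepsilon\le1/2$ and $\Lambda_0=\log(L/\varepsilon)$. For each $V\in\{d,\Gamma L,\Gamma\sqrt d,\Gamma^2/\varepsilon\}$, there are an estimator $G$ and numbers $V',n'\ge1$, depending only on these parameters, such that*
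$$\mathbb E\big\|\mathbb E[G\mid F]-g(F)\big\|\le\frac{2\varepsilon}{25},\qquad \mathbb E\|G\|^2\le V',\qquad n'V'\le C\Lambda_0^6V,$$
*and $G$ makes at most $n'$ queries in expectation.*

*Proof.* The estimators of Section 2 handle $V=d$ and $V=\Gamma L$. For the other cases take $\delta=\varepsilon/100$. The bounds of Theorem 4.1 are affine in $\Gamma_+$, so we may average them using $\mathbb E\Gamma_+\le2\Gamma$.

For $V=\Gamma\sqrt d$, we may assume $\Gamma\le\sqrt d\le L$, since otherwise one of the first two choices is smaller. Take $\alpha=1$ and $t=d^{-1/2}$. Then $K\le C\Lambda_0$, and we may take $V'=C\Lambda_0V$ and $n'=C\Lambda_0^5$.

For $V=\Gamma^2/\varepsilon$, take $\alpha=0$ and $t=c_0\varepsilon/(\Gamma\sqrt{\Lambda_0})$. Then $K\le C(\Lambda_0+\log(1/c_0))$. For a small absolute constant $c_0$, we have $12\sqrt K\,t\Gamma\le\varepsilon/25$. We may take $V'=C\Lambda_0^{3/2}V$ and $n'=C\Lambda_0^{9/2}$. ∎

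Now fix $F$ and use the smallest $V$. The average of $\lceil CV'/\varepsilon^2\rceil$ independent copies of $G$ has mean square error at most $\varepsilon^2/100$. Its expected cost is at most $C\Lambda_0^6Q$.

It remains to enforce a fixed budget. Stop this procedure and output zero if it would exceed ten times that cost bound. By Markov's inequality, its output is within $\varepsilon/4$ of $g(F)$ with probability at least $1-0.16-0.1>2/3$.

Run $\lceil C\log(1/\varepsilon)\rceil$ independent repetitions. Select an output that is within $\varepsilon/2$ of more than half of the outputs, or zero if none exists, and project it onto the unit ball. By Hoeffding's inequality, with probability at least $1-\varepsilon^2/16$ more than half of the outputs are within $\varepsilon/4$ of $g(F)$. On this event the final error is at most $3\varepsilon/4$, and it is always at most $2$. The mean square error is at most $13\varepsilon^2/16$, and the budget is at most $C\Lambda_0^7Q$. ∎

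## D. Proof of the lower bound in Theorem 3.1

We build a function from many disjoint bumps, each switched on by a biased coin. A query reveals at most one coin, even though it includes the exact gradient.

For a nonempty closed convex set $A$ and $\rho>0$, define
$$\chi_{A,\rho}(x)=\big(1-\operatorname{dist}(x,A)^2/\rho^2\big)_+^2.$$
This function equals $1$ on $A$ and is supported within distance $\rho$ of $A$. The gradient of the squared distance is $2$-Lipschitz and has norm twice the distance. Hence
$$\|\nabla\chi_{A,\rho}\|\le4/\rho,\qquad \operatorname{Lip}(\nabla\chi_{A,\rho})\le12/\rho^2.\tag{10}$$

**Lemma D.1.** *For all sufficiently large $k$, there are finitely many functions $\chi_i:\mathbb R^k\to[0,1]$ of stiffness at most $20\sqrt k$, with disjoint supports $U_i$, and unit vectors $v_i$ such that*
$$\Pr(X\in U_i)\le e^{-k/200},\qquad \sum_i\mathbb E[\langle v_i,X\rangle\chi_i(X)]\ge\frac{\sqrt k}{100}.$$

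*Proof.* Take $n=\lceil e^{k/4}\rceil$ independent vectors $\xi_i\sim\mathcal N(0,I_k/k)$. Define the convex sets
$$A_i=\left\{x:\ \langle\xi_i,x\rangle\ge\frac{\sqrt k}4,\quad \langle\xi_i-\xi_j,x\rangle\ge\frac1{\sqrt k}\ \text{ for all }j\ne i\right\}.$$
Fix $x$ with $\|x\|\ge\sqrt k/2$. The variables $\sqrt k\langle\xi_i,x\rangle/\|x\|$ are independent standard normals. The point $x$ belongs to some $A_i$ if their maximum $M$ is at least $\sqrt k/2$ and exceeds the second largest by at least $s=2/\sqrt k$.

The first event has probability tending to one, since $M/\sqrt{2\log n}\to1$ in probability. Let $\varphi$ and $\Psi$ be the standard normal density and distribution function. The second event has probability
$$n\int\varphi(y+s)\Psi(y)^{n-1}\,dy=\mathbb Ee^{-sM-s^2/2}\ge e^{-s\sqrt{2\log n}-s^2/2},$$
by Jensen's inequality and $\mathbb EM\le\sqrt{2\log n}$. The right side tends to $e^{-\sqrt2}>0.24$.

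Moreover, $\Pr(\|X\|<\sqrt k/2)\to0$, and Gaussian concentration gives $\Pr(\max_i\|\xi_i\|>2)\le ne^{-k/2}\to0$. For large $k$, we can therefore fix a realization with all $\|\xi_i\|\le2$ and $\Pr(X\in\bigcup_iA_i)\ge1/10$. Discard any empty $A_i$.

If $x\in A_i$ and $x'\in A_j$ with $i\ne j$, then $\langle\xi_i-\xi_j,x-x'\rangle\ge2/\sqrt k$. Thus $\|x-x'\|\ge1/(2\sqrt k)$. Put $\rho=1/(5\sqrt k)$, $\chi_i=\chi_{A_i,\rho}$ and $v_i=\xi_i/\|\xi_i\|$. The supports are disjoint, and (10) gives the stiffness bound. On $U_i$ we have $\langle v_i,x\rangle\ge\sqrt k/8-\rho\ge\sqrt k/10$. This implies both remaining claims. ∎

**Parameters.** Since $\Gamma\le L$ and $\varepsilon\le1$, we have $\varepsilon^2Q=\bar L\min\{\bar L,\Gamma\}$. Set
$$k=\lfloor(\bar L/30000)^2\rfloor,\qquad \Delta=500\varepsilon,\qquad p=\min\{1/4,\ 500\Gamma/\bar L\}.$$
Then $k\le d$, $20\sqrt k\le L$ and $60p\sqrt k\le\Gamma$. For $\varepsilon\le1/2000$, we also have $\Delta\le p$, because $\Gamma/\bar L\ge\varepsilon$. Finally, $\bar L^2\ge\min\{L^2,d,\varepsilon^{-2}\}$. With suitable constants in the theorem, Lemma D.1 therefore applies and
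$$ke^{-k/200}\le\varepsilon^4/4.$$

**The random instance.** Draw $\omega\sim\mathcal N(0,I_k)$. Given $\omega$, draw independent coins
$$\zeta_i\sim\operatorname{Bernoulli}\big(p+\Delta\operatorname{sign}\langle\omega,v_i\rangle\big).$$
Let $F=\sum_i\zeta_i\chi_i$, as a function of the first $k$ coordinates. We work in these coordinates from now on.

The supports are disjoint, so $F$ takes values in $[0,1]$ and has stiffness at most $L$. Also,
$$\Gamma(F)\le20\sqrt k\sum_i\zeta_i\Pr(X\in U_i).$$
Given $\omega$, the sum has mean at most $2p$ and variance at most $e^{-k/200}$. It exceeds $3p$ with probability at most $e^{-k/200}/p^2\le\varepsilon^2/4$. Outside this event, $F\in\mathcal F(d,\Gamma,L)$.

Take an $\varepsilon$-accurate algorithm with budget $q$, and project its output onto the unit ball of $\mathbb R^k$. Writing $g=g(F)$ and averaging over the instance, we get
$$\mathbb E\|\hat g-g\|^2\le2\varepsilon^2.\tag{11}$$

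**Accuracy forces correlation with $\omega$.** Let $y_i=\mathbb E[X\chi_i(X)]$, so that $g=\sum_i\zeta_iy_i$. Since $\mathbb E[\omega\operatorname{sign}\langle\omega,v_i\rangle]=\sqrt{2/\pi}\,v_i$, Lemma D.1 gives
$$\mathbb E\langle g,\omega\rangle=\Delta\sqrt{2/\pi}\sum_i\langle v_i,y_i\rangle\ge3.9\,\varepsilon\sqrt k.$$
By (11) and Cauchy–Schwarz,
$$\mathbb E\langle\hat g,\omega\rangle\ge2\varepsilon\sqrt k.\tag{12}$$

The output also stays near the deterministic vector $g_0=p\sum_iy_i$. Lemma A.1(2) gives $\|\mathbb E[g\mid\omega]-g_0\|\le\Delta$. The conditional variance of $g$ is at most
$$\sum_i\|y_i\|^2\le\sum_i\Pr(X\in U_i)\,\mathbb E\big[\|X\|^2\mathbf 1\{X\in U_i\}\big]\le ke^{-k/200}\le\varepsilon^2.$$
Together with (11), this yields
$$(\mathbb E\|\hat g-g_0\|^2)^{1/2}\le2\Delta.\tag{13}$$

**Few queries give little correlation.** Strengthen the oracle so that a query in $U_i$ reveals $\zeta_i$. Let $\mathcal T$ be the transcript, including the algorithm's randomness.

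Compare the law of $\mathcal T$ given $\omega$ with its law when all coins are independent $\operatorname{Bernoulli}(p)$. Each newly revealed coin contributes at most $\Delta^2/(p(1-p))$ to the relative entropy. Repeated queries contribute nothing. The chain rule therefore bounds the mutual information by
$$I(\omega;\mathcal T)\le2q\Delta^2/p.$$

A distribution with mean $y$ has relative entropy at least $\|y\|^2/2$ from the standard Gaussian. This follows from the variational formula for relative entropy with test function $\langle y,\cdot\rangle$. Consequently, $\mathbb E\|\mathbb E[\omega\mid\mathcal T]\|^2\le4q\Delta^2/p$. By (12) and (13),
$$2\varepsilon\sqrt k\le\mathbb E\big\langle\hat g-g_0,\ \mathbb E[\omega\mid\mathcal T]\big\rangle\le4\Delta^2\sqrt{q/p}.$$
Thus $q\ge ckp/\varepsilon^2$. Since $kp\ge c\bar L\min\{\bar L,\Gamma\}$, we conclude that $q\ge cQ$. ∎

## E. Proofs for feedback policies

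**Proof of Theorem 4.3.** Augment the state by $\theta$, $z$ and the accumulated reward. Then $R$ is a composition of $O(H)$ maps whose first and second derivatives are bounded by $B^C$. By the chain rule, its first and second derivatives are bounded by some $L=B^{CH}$. Replacing $\Gamma$ by $\min\{\Gamma,L\}$ preserves (3), and $\log(L/\varepsilon)\le C\Lambda$.

Let $A_h=\partial_\theta\mu_\theta(s_h)$, with the state held fixed. The chain rule gives
$$\nabla J(\theta)=\frac1\sigma\sum_{h=1}^H\mathbb E[A_h^\top\nabla_{z_h}R].$$
Choose $h$ uniformly, sample all noise vectors except $z_h$, and let $F$ be the return as a function of $z_h\in\mathbb R^m$. The matrix $A_h$ depends only on earlier noise. Hence
$$\nabla J(\theta)=\frac H\sigma\,\mathbb E[A_h^\top g(F)],\qquad \mathbb E\Gamma(F)\le\Gamma.$$
Apply Lemma C.1 with fresh randomness and output $(H/\sigma)A_h^\top G$. This estimator has bias at most $B_J\varepsilon/2$, second moment at most $B_J^2V'$, and expected cost at most $n'$. Averaging $\lceil2V'/\varepsilon^2\rceil$ independent copies proves (a).

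For (b), we first bound the curvature of $J$. As a function of the action sequence, the return does not depend on $\theta$. Let $l',l''$ be the derivatives of the log density of that sequence in a unit parameter direction $e$. Then
$$l'=\frac1\sigma\sum_h\langle z_h,A_he\rangle,\qquad l''=-\frac1{\sigma^2}\sum_h\|A_he\|^2+\frac1\sigma\sum_h\langle z_h,\partial_\theta^2\mu_\theta(s_h)[e,e]\rangle.$$
The sums involving $z_h$ are martingales, so
$$|\partial_e^2J|=|\mathbb E[R\,((l')^2+l'')]|\le\frac{2HB_\pi^2}{\sigma^2}+\frac{\sqrt H B_\pi^2}\sigma\le3B_J^2.$$

Run gradient ascent with step size $\gamma$, using the estimator above with $V=\Gamma^2/\varepsilon$. The curvature, bias and second-moment bounds imply
$$\mathbb E[J(\theta_{i+1})-J(\theta_i)]\ge\frac\gamma2\left(\mathbb E\|\nabla J(\theta_i)\|^2-\frac{B_J^2\varepsilon^2}4\right)-\frac32\gamma^2B_J^4V'.$$
Let $\hat\theta$ be uniform among the first $T$ iterates. Since $0\le J\le1$, summing gives
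$$\mathbb E\|\nabla J(\hat\theta)\|^2\le\frac2{\gamma T}+\frac{B_J^2\varepsilon^2}4+3\gamma B_J^4V'.$$
Take $\gamma=\varepsilon^2/(12B_J^2V')$ and $T=\lceil48V'/\varepsilon^4\rceil$. The right side is at most $B_J^2\varepsilon^2$, and the expected cost is at most $Tn'\le C\Lambda^6\Gamma^2\varepsilon^{-5}$. ∎

**Proof of Lemma 4.4.** For $j>h$, the derivative of the $j$th reward with respect to $z_h$ has norm at most
$$B_r\,\|\partial_z\Phi(s_h,z_h)\|\prod_{i=h+1}^{j-1}\|\partial_s\Phi(s_i,z_i)\|.$$
Integrating successively over $z_{j-1},\dots,z_h$ bounds its mean by $B_r\beta_0\beta^{j-h-1}$. The $h$th reward contributes at most $B_r$, and earlier rewards contribute zero. Sum over $j$ and divide by $H$. ∎

## F. Proof of Theorem 5.1

**The random instance.** Choose $n=2^k$ with $c_0/(2\varepsilon^2)<n\le c_0/\varepsilon^2$, where the small constant $c_0$ is fixed at the end. Under the hypotheses, $1\le k\le3\log(1/\varepsilon)$ and $d':=d-k\ge d/2$.

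For $i\in\{-1,1\}^k$, let
$$A_i=\{x\in\mathbb R^k:\ i_lx_l\ge1/k\text{ for all }l\},\qquad \chi_i=\chi_{A_i,1/(2k)}.$$
The supports of these functions are disjoint, and we call them *cells*. The functions have a common Gaussian mean
$$\bar\chi\ge2^{-k}(1-0.8/k)^k\ge1/(5n).$$

Independently draw $\xi_i\sim\mathcal N(0,I_{d'}/d')$ and offsets $o_i$ uniform on $[0,1]$. Let $L'=c_1L$ for a small constant $c_1$. The hypotheses allow us to assume $L'\ge16$. Define
$$F(x,y)=\sum_i\chi_i(x)\,\psi\big(L'(\langle\xi_i,y\rangle-o_i)\big),\qquad (x,y)\in\mathbb R^k\times\mathbb R^{d'}.$$
The $y$-component of $g(F)$ is $\bar\chi\sum_ia_i\xi_i$, where
$$a_i=\mathbb E_{Z\sim\mathcal N(0,1)}\big[L'\psi'(L'(\|\xi_i\|Z-o_i))\big].$$
This is a weighted average of the density of $\|\xi_i\|Z$ over a subinterval of $[0,2]$. Thus $a_i\|\xi_i\|\le1$, and $a_i\ge c$ whenever $1/2\le\|\xi_i\|\le2$.

By (10), $\Gamma(F)\le8k+1\le\Gamma$. If all $\|\xi_i\|\le2$, the stiffness is at most $C(k+L')\le L$. This condition fails with probability at most $ne^{-d'/2}\le\varepsilon^2/4$. As in (11), an $\varepsilon$-accurate algorithm, projected onto the unit ball, has mean square error at most $2\varepsilon^2$ on this random instance.

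**A stronger oracle.** A query $(x,y)$ with $x$ in cell $i$ reveals $\langle\xi_i,y\rangle$, and whether $\langle\xi_i,y\rangle-o_i$ lies below, inside or above $[0,1/L']$. Call the middle outcome a *hit*. A hit also reveals $o_i$, and in cases (b) and (c) it reveals $\xi_i$. These answers determine the answers of the original oracle in each case.

Let $j$ be the integer part of
$$d'/2\ \text{ in case (a)},\qquad \min\{d'/2,L'/8\}\ \text{ in case (b)},\qquad \min\{d'/2,\log_2(L'/8)\}\ \text{ in case (c)}.$$
It suffices to rule out a budget $q\le nj/8$.

The first $j$ queries in cell $i$ reveal $\xi_i$ with probability at most $1/8$. In case (a) they never do. For the other cases, fix all randomness except $o_i$, so that any fixed query is a hit with probability at most $1/L'$. In case (b), there are at most $j$ points to consider. In case (c), the run before the first hit in this cell depends on $o_i$ only through the answers "below" and "above". There are therefore fewer than $2^j$ points to consider. A union bound proves the claim.

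Call a cell *unresolved* if it receives at most $j$ queries and $\xi_i$ is not revealed. At most $n/8$ cells receive more than $j$ queries. The expected number of unresolved cells is thus at least $3n/4$.

**The remaining uncertainty.** Condition on the transcript, the algorithm's randomness, and all offsets. Let $\xi_i^\perp$ be the component of $\xi_i$ orthogonal to all vectors $y$ queried in cell $i$, or zero if $\xi_i$ was revealed.

Given the offsets, each answer is determined by adaptively chosen linear measurements of a single $\xi_i$, and reveals those measurements. By induction over the queries, the $\xi_i^\perp$ are conditionally independent centered Gaussians, with variance $1/d'$ in each unmeasured direction. The other components are known.

It follows that the terms $a_i\xi_i$ are conditionally independent. Since $a_i$ is even in $\xi_i^\perp$, the vector $a_i\xi_i^\perp$ has conditional mean zero. Every estimator therefore satisfies
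$$\mathbb E\|\hat g-g(F)\|^2\ge\bar\chi^2\sum_i\mathbb E\big[a_i^2\|\xi_i^\perp\|^2\big].$$

An unresolved cell has at least $d'/2$ unmeasured directions. Since $d'$ is large, it has $\|\xi_i^\perp\|\ge1/2$ with conditional probability at least $2/3$. The expected number of cells with $\|\xi_i^\perp\|\ge1/2$ and $\|\xi_i\|\le2$ is thus at least $n/2-ne^{-d'/2}\ge n/4$. Each such cell has $a_i\ge c$. Hence the mean square error is at least $c_2/n\ge c_2\varepsilon^2/c_0$, where $c_2>0$ does not depend on $c_0$.

Choosing $c_0<c_2/2$ contradicts the bound $2\varepsilon^2$. Therefore $q>nj/8$, which proves all three claims. ∎
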